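# Identifying Invariant Latent Polynomial Causal Models through a Single Change

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal representation learning seeks the latent causal model behind low-level observations. Under general nonlinear mixing, guarantees for the latent graph require mechanisms to change throughout the graph. For polynomial models, Liu et al. (2024a) argue that every causal coefficient must change, since the mixing function can absorb an invariant one. We prove that, generically, a change in one coefficient identifies the entire causal model upstream of it. The number of upstream variables, their graph, their equations and their noise distributions are all determined, although none of them ever changes. The result holds for nonlinear polynomial models with Gamma or Beta upstream noise and any injective mixing function. It needs two or four environments, whatever the number of variables. Consequently, one soft change per sink identifies the whole graph, and no sink can be omitted. When noise distributions also vary, we recover the upstream variables themselves. The main tool is arithmetic: reducing moments modulo primes shows that the law of one scalar polynomial of independent noise variables generically determines the polynomial.

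## 1 Introduction

Causal representation learning explains unstructured measurements through latent variables and the causal relations among them (Schölkopf et al., 2021). Its main source of information is change across environments. Real changes are often local. A compound may alter one interaction at the end of a signalling pathway and leave the earlier steps intact. It is therefore important to know what a local change reveals about the parts of a system that never change.

The usual answer is pessimistic. Suppose that $z_2=g(z_1)+n_2$ in every environment. We can rename $n_2$ as the second latent variable and move $g$ into the mixing function, without affecting the observations. Two remedies have been developed: giving each latent variable pure children, and changing the mechanism of each latent variable. Both place a requirement on every node. Liu et al. (2024a) take the second route for polynomial models, and conclude that all coefficients must change unless further assumptions are made. They leave open what a partial change says about the latent graph, and how the two remedies are related.

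We answer both questions. Consider a generic quadratic chain $z_1\to\cdots\to z_{100}$ with Gamma noise, observed through an unknown injective map. Let the coefficient of $z_{99}$ in the last equation take four values, and keep everything else fixed. The four observed distributions determine that there are 99 variables upstream and that they form a chain. They also determine all 99 equations and noise distributions, up to scaling and shifting each variable.

Our contributions are as follows.

1. One changing coefficient or mechanism generically identifies the whole upstream model (Theorem 3.1). For Gamma noise, the truth is also the unique smallest explanation among generic and non-generic models, on an open dense set of parameters (Theorem 3.2).
2. The upstream set is exactly the set of nodes whose invariant equations can be identified (Proposition 3.3). One change per sink identifies the whole graph (Corollary 3.4).
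3. A change acts as one scalar measurement of the latent system, and one measurement suffices. In particular, the marginal law of a single variable identifies the causal model of its ancestors (Corollary 3.5).
4. If noise distributions vary too, the upstream variables can be recovered, for all five noise families of Liu et al. (Theorem 4.1).

## 2 Related Work

**Special graph structures.** Silva et al. (2006) and Xie et al. (2020) identify linear latent structures using several pure children per latent variable. Welch et al. (2024) recover layers of a nonlinear Gaussian model from one distribution, under linear mixing. We restrict neither the graph nor the form of the mixing function.

**The change of causal influence.** For linear models, one single-node intervention per variable is necessary in the worst case (Squires et al., 2023). Logarithmically many multi-node interventions suffice, but together they still reach every node (Lee et al., 2026). Under general mixing, Buchholz et al. (2023) and von Kügelgen et al. (2023) intervene on every node. Zhang et al. (2024) and Ng et al. (2025) allow general soft changes, under rank conditions whose size grows with the graph. Liu et al. (2024b) extend the analysis of partial change to additive noise models, and again classify variables with invariant influences as unidentifiable. We know of no earlier result that recovers an arbitrarily deep invariant subsystem under general mixing. Our residual ambiguity is the affine form of the surrounding ambiguity of Varıcı et al. (2023) and Jin and Syrgkanis (2023).

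**Polynomials of random variables.** Grünbaum (1975) studied whether the law of a Gaussian polynomial determines it up to rotation. Chen et al. (2022) learn polynomial transformations with many more outputs than inputs. Here there is one output and any number of inputs. Reducing moments modulo primes is a technique from work on the factorial and Gaussian moments conjectures (van den Essen et al., 2011; Wilson, 2026), where it proves that moments do not vanish. We apply it with transcendental shape parameters to recover the polynomial. We also borrow the use of likelihood ratios to remove the mixing function (Khemakhem et al., 2020; Buchholz et al., 2023), and the idea of eliminating sinks one at a time (Rolland et al., 2022).

## 3 Identifiable Causal Models with a Single Changing Mechanism

Section 3.1 defines the model. Section 3.2 gives the identifiability results, and Section 3.3 determines which changes are needed for the whole graph. Complete proofs are in the appendix.

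### 3.1 Latent Polynomial Causal Models with a Single Change

Let $G$ be a directed acyclic graph (DAG) on $\ell$ nodes with parent sets $\mathrm{pa}_i$. Let $t$ be an unknown target node. In environment $u$,

$$n_i:=\sigma_i\nu_i, \tag{1}$$

$$z_i:=g_i(\mathbf z_{\mathrm{pa}_i})+n_i\qquad(i\ne t), \tag{2}$$

$$z_t:=g_t(\mathbf z_{\mathrm{pa}_t})+\lambda(u)\,h(\mathbf z_S)+n_t, \tag{3}$$

$$\mathbf x:=\mathbf f(\mathbf z)+\boldsymbol\varepsilon. \tag{4}$$

- In Eq. 1, the $\nu_i$ are independent and have densities, and $\sigma_i\neq0$.
- In Eqs. 2 and 3, $g_i$ and $h$ are polynomials of degree at most $d$, where $d\ge2$, and $h$ is nonconstant.
- Only $\lambda(u)$ depends on $u$. Its values are unknown and distinct, with $\lambda(0)=0$.
- In Eq. 4, $\boldsymbol\varepsilon$ is independent of $\mathbf z$, and may be zero.

We consider two kinds of change. In a *coefficient change*, $h$ is a monomial and $S\subseteq\mathrm{pa}_t$ is its set of variables. In a *mechanism change*, $S=\mathrm{pa}_t$ and the coefficients of $h$ are free.

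The *parameters* are the coefficients of all monomials of degree at most $d$ in each $g_i$, the free coefficients of $h$, the number $\lambda(1)$, and the noise scales and shapes. A model is *generic* if its parameters are algebraically independent over $\mathbb Q$. This holds with probability one when they are drawn from a density.

The *upstream set* $A$ consists of $S$ and its ancestors. The *upstream graph* $G^+$ is the subgraph of $G$ on $A$, together with $t$ and the edges from $S$ to $t$. For $i\in A$, let $\mathrm{sur}(i)$ be the set of parents of $i$ that are also parents of every child of $i$ in $G^+$.

Hats denote a second, estimated model. Two upstream models are *equivalent* if, after relabelling, $\hat G^+=G^+$ and they can be realized on one probability space as follows. The variable $\hat h(\hat{\mathbf z}_S)$ is a constant multiple of $h(\mathbf z_S)$. For each $i\in A$, the noise $\hat n_i$ is an affine function of $n_i$, and

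$$z_i=s_i\hat z_i+\sum_{k\in\mathrm{sur}(i)}b_{ik}\hat z_k+c_i,\qquad s_i\neq0. \tag{5}$$

If $G^+$ has no triangle, the sum is empty, and equivalence means permutation, scaling and shift. For a mechanism change, every substitution of the form (5) preserves the degree and the upstream graph, so this ambiguity cannot be reduced.

### 3.2 Upstream Identifiability Result

**Theorem 3.1.** *Suppose two generic models follow Eqs. 1–4 with the same kind of change. Their numbers of variables, graphs, degrees and targets may differ. Assume that in each model:*

- *(i) $\boldsymbol\varepsilon$ has the same fixed law, whose characteristic function is nonzero almost everywhere;*
- *(ii) $\mathbf f$ is injective and Borel measurable;*
- *(iii) each upstream $\nu_i$ is $\mathrm{Gamma}(a_i,1)$ or $\mathrm{Beta}(a_i,b_i)$, with unknown family and shapes;*
- *(iv) either $\nu_t$ is standard Gaussian and $u\in\{0,1\}$, or $\nu_t$ is $\mathrm{Gamma}(a_t,1)$ and $u\in\{0,1,2,3\}$.*

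*If the models have the same $p(\mathbf x\mid u)$ for every $u$, then their upstream models are equivalent.*

**Proof sketch.** First, likelihood ratios between environments determine the law of a scalar $Y\propto h(\mathbf z_S)$, or of its square. This scalar is a polynomial $P$ in the upstream noise.

Second, this law determines $P$. For a Gamma variable and a prime $p$,

$$\mathbb E\,\nu^p=a(a+1)\cdots(a+p-1)\equiv a^p-a\pmod p.$$

Taking $p$-th powers is additive modulo $p$. For transcendental $a$ and large $p$, the quantities $a^p$ and $a$ behave like independent indeterminates. The moments of prime order therefore evaluate $P$ at a generic point.

Third, $P$ has an essentially unique decomposition into equations of degree $d$. See Appendix A.2.

Assumption (iv) excludes bounded noise at the target because a large change could then make the environments mutually singular. Appendix A.6 replaces (iii) by almost any fixed noise law.

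The next result shows that identifiability is not an artefact of transcendental parameters. It also removes genericity from the estimated model.

**Theorem 3.2.** *Fix $G$, $d$ and the location and kind of the change, and let the upstream noise be Gamma. There is a nonzero polynomial $D$ in the parameters with the following property. Let the true model satisfy (i)–(iv) and $D\ne0$. Take any model satisfying (i)–(iv) that has Gamma upstream noise, degree at most $d$, the same kind of change and the same $p(\mathbf x\mid u)$. Then:*

- *(a) $|\hat A|\ge|A|$;*
- *(b) if $|\hat A|=|A|$, then $G^+\subseteq\hat G^+$ after relabelling;*
- *(c) if these graphs also have equally many edges, the upstream models are equivalent.*

**Proof sketch.** For Gamma noise, the arithmetic argument needs genericity only of the truth. The exceptional parameters thus form a semialgebraic set with no generic point, and such a set lies in a hypersurface. See Appendix A.3.

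**Insights.** 1) Absorbing an upstream term into $\mathbf f$ remains possible, as Liu et al. observe. However, it raises the degree or adds an edge, unless it has the form (5). Such an alternative is neither generic nor smallest. 2) Nonlinearity is essential. For $d=1$ and a mechanism change, all edges within $A$ can be absorbed without raising the degree.

### 3.3 Necessary and Sufficient Changes for the Whole Graph

The upstream set cannot be enlarged.

**Proposition 3.3.** *Two latent models that differ only in the polynomials $g_i$ with $i\notin A$ generate the same observations under suitable injective mixing functions. The same holds for several changes, with $A$ the union of their upstream sets.*

In particular, the parents of a sink whose equation never changes cannot be identified. Changes at the sinks are also sufficient.

**Corollary 3.4.** *Consider generic models without isolated nodes in which each sink, and no other node, undergoes a mechanism change. Each change occurs in its own group of environments and satisfies (i)–(iv), and environment $0$ is shared. Two such models with the same groups and observed distributions have isomorphic DAGs.*

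With $N$ sinks, this uses $N+1$ environments for Gaussian sink noise and $3N+1$ for Gamma sink noise.

Our argument uses a change only to obtain the law of $h(\mathbf z_S)$. A directly measured variable serves the same purpose.

**Corollary 3.5.** *Let $z_j$ and $\hat z_k$ belong to two generic models with Gamma or Beta noise and no change. If $z_j$ and $\hat z_k$ have the same law, then the upstream models defined by $h=z_j$ and $\hat h=\hat z_k$ are equivalent.*

**Proof sketch.** Proposition 3.3 follows from absorption. For Corollary 3.4, generic noise shapes label the nodes, so the upstream graphs of different sinks can be joined. Corollary 3.5 skips the first step of Theorem 3.1. See Appendix A.4.

**Insights.** 1) Information about the latent model travels against the arrows, so an experimenter should perturb the final effects. 2) A changing coefficient and a pure child both supply a scalar measurement. In generic polynomial models, one such measurement serves all of its ancestors.

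## 4 Recovering Upstream Causal Representations

Theorem 3.1 identifies a causal model. It does not identify the map from observations to latent values, because the likelihood ratios depend on only two functions of $\mathbf z$. Changes in the noise supply this map.

We now allow several changes $(t_e,h_e,S_e)$. Let $A$ and $G^+$ be the unions of their upstream sets and graphs.

**Theorem 4.1.** *Let all $n_i$ belong to one of the Gaussian, Gamma, inverse Gamma, inverse Gaussian or Beta families, with natural parameters $\boldsymbol\eta(u)\in\mathbb R^{2\ell}$. Assume (i), (ii), and:*

- *(v) only $\boldsymbol\eta$ varies over $u_0,\dots,u_{2\ell}$, and the $2\ell$ vectors $\boldsymbol\eta(u_k)-\boldsymbol\eta(u_0)$ are linearly independent;*
- *(vi) each further environment $e$ differs from $u_0$ by one change as in Eq. 3, and its latent law is not mutually singular with that of $u_0$.*

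*Let the coefficients and $\boldsymbol\eta(u_0)$ be generic. Take any model satisfying (i), (ii), (v) and (vi), generic or not, with $\ell$ variables, degree at most $d$, the same noise family, the same kinds of change and the same $p(\mathbf x\mid u)$. Put $\hat{\mathbf z}=\hat{\mathbf f}^{-1}(\mathbf f(\mathbf z))$. After relabelling, the following hold, with identities almost sure in $u_0$:*

- *(a) each $z_i$ with $i\in A$ is an affine function of $\hat{\mathbf z}$;*
- *(b) $\hat t_e=t_e$ and $S_e\subseteq\hat S_e$ for all $e$, and $\mathrm{pa}_i\subseteq\widehat{\mathrm{pa}}_i$ for $i\in A$;*
- *(c) if these inclusions are equalities, Eq. 5 holds for every $i\in A$.*

**Proof sketch.** The environments in (v) identify the noise, as in nonlinear independent component analysis. Each further environment then reveals $h_e$ as a polynomial in the noise, which we decompose as before. See Appendix A.5.

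**Insights.** Noise changes alone reveal no edge, since $\hat{\mathbf z}=\mathbf n$ fits them. After adding one mechanism change per sink, the sparsest fit of degree $d$ has the true graph and recovers every non-sink variable up to Eq. 5. No coefficient in the equation of such a variable has changed.

## 5 Conclusion

A single change in a generic latent polynomial model identifies every invariant equation upstream of it, and no other. Changes at the sinks are therefore what is needed to identify the graph.

These are population results. We give no sample complexity bound, and the moments involved may be hard to estimate. We also assume that the estimated model, like the true one, changes one equation at a time. Whether Theorem 3.1 holds with Gaussian upstream noise remains open.

## References

- Bochnak, Coste and Roy (1998). *Real Algebraic Geometry*. Springer.
- Buchholz et al. (2023). Learning linear causal representations from interventions under general nonlinear mixing. NeurIPS.
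- Chen, Li, Li and Zhang (2022). Learning polynomial transformations. arXiv:2204.04209.
- Grünbaum (1975). Cubic forms in Gaussian variables. *Illinois J. Math.*
- Jin and Syrgkanis (2023). Learning causal representations from general environments: identifiability and intrinsic ambiguity. arXiv:2311.12267.
- Khemakhem, Kingma, Monti and Hyvärinen (2020). Variational autoencoders and nonlinear ICA: a unifying framework. AISTATS.
- Lang (2002). *Algebra*, revised third edition. Springer.
- Lee, Jin and Aragam (2026). Beyond identifiability: learning causal representations with few environments and finite samples. arXiv:2603.25796.
- Liu et al. (2024a). Identifiable latent polynomial causal models through the lens of change. ICLR. arXiv:2310.15580.
- Liu et al. (2024b). Towards identifiable latent additive noise models. arXiv:2403.15711.
- Ng, Xie, Dong, Spirtes and Zhang (2025). Causal representation learning from general environments under nonparametric mixing. AISTATS. arXiv:2604.23800.
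- Rolland et al. (2022). Score matching enables causal discovery of nonlinear additive noise models. ICML.
- Schölkopf et al. (2021). Toward causal representation learning. *Proc. IEEE*.
- Silva, Scheines, Glymour and Spirtes (2006). Learning the structure of linear latent variable models. *JMLR*.
- Sorrenson, Rother and Köthe (2020). Disentanglement by nonlinear ICA with general incompressible-flow networks (GIN). ICLR.
- Squires, Seigal, Bhate and Uhler (2023). Linear causal disentanglement via interventions. ICML.
- van den Essen, Wright and Zhao (2011). On the image conjecture. *J. Algebra*.
- Varıcı et al. (2023). Score-based causal representation learning with interventions. arXiv:2301.08230.
- von Kügelgen et al. (2023). Nonparametric identifiability of causal representations from unknown interventions. NeurIPS.
- Welch, Zhang and Uhler (2024). Identifiability guarantees for causal disentanglement from purely observational data. NeurIPS.
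- Wilson (2026). A face-isolation proof of the two-variable Gaussian Moments Conjecture. arXiv:2607.23887.
- Xie et al. (2020). Generalized independent noise condition for estimating latent variable causal graphs. NeurIPS.
- Zhang, Xie, Ng and Zheng (2024). Causal representation learning from multiple distributions: a general setting. ICML.

## A Appendix

### A.1 The results in Liu et al. (2024a)

In that work, all coefficients and noise parameters may depend on $u$. Its Theorem 3.1 asserts identifiability from a rank condition on $2\ell+1$ environments, together with the vanishing of all coefficients at $u=0$. Its Corollaries 3.2 and 3.3(b) state that a variable with an unchanged coefficient is unidentifiable without further assumptions. We use the absorption construction behind these corollaries in Proposition 3.3. Our proofs do not otherwise rely on that paper.

### A.2 The Proof of Theorem 3.1

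We begin with four lemmas. Put $Y=\lambda(1)h(\mathbf z_S)/\sigma_t$. It is a nonconstant polynomial in the upstream noise, so it has a density and is independent of $\nu_t$.

**Lemma A.1.** *Suppose two models satisfy (i)–(iv) and have the same $p(\mathbf x\mid u)$. If $\nu_t$ is Gaussian, then $Y^2$ and $\hat Y^2$ have the same law. If $\nu_t$ is Gamma with $a_t\ne1$, then $Y$ and $\hat Y$ have the same law.*

*Proof.* By (i) and continuity of characteristic functions, $\mathbf f(\mathbf z)$ and $\hat{\mathbf f}(\hat{\mathbf z})$ have the same law in each environment. Let $\rho_u$ be the density, with respect to environment $0$, of the absolutely continuous part of environment $u$. An injective Borel map has a Borel inverse on its image, so it transports these densities. Hence the joint law of $(\rho_u)_u$ in environment $0$ is the same in both models. If $q$ is the density of $\nu_t$, then

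$$\rho_u=\frac{q(\nu_t-\delta_uY)}{q(\nu_t)},\qquad \delta_u=\frac{\lambda(u)}{\lambda(1)}.$$

In the Gaussian case, $\mathbb E\rho_1^s=\mathbb E\exp(-s(1-s)Y^2/2)$ for $0<s<1$. This gives the Laplace transform of $Y^2$ on an interval, and hence its law.

In the Gamma case, couple the two models so that $\rho_u=\hat\rho_u$ for all $u$. Let $C$ be the event that all $\rho_u$ are positive. It has positive probability. Put $\kappa=a_t-1$ and $\omega=Y/\nu_t$. On $C$, the vector $r=(\log\rho_u)_{u=1}^3$ equals

$$r=Y\delta+\kappa\Lambda(\omega),\qquad \Lambda(\omega)=\big(\log(1-\delta_u\omega)\big)_{u=1}^3. \tag{6}$$

The values of $\Lambda'$ at three distinct points are linearly independent, by the Cauchy determinant $\det[1/(1-\delta_u\omega_j)]\ne0$. Also $\Lambda'(0)=-\delta$. So for $\omega\neq0$, Eq. 6 parametrizes an immersed surface with tangent plane $\operatorname{span}(\delta,\Lambda'(\omega))$.

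Since $(Y,\omega)$ has a density, $r$ lies in any given countable union of smooth curves with probability zero. Hence $\hat\kappa\neq0$, and $\hat\omega\neq0$ almost surely on $C$. Cover each of the two surfaces by countably many embedded pieces. Two pieces meet transversally only along curves, so the tangent planes at $r$ agree almost surely.

Thus $\hat\delta\in\operatorname{span}(\delta,\Lambda'(\omega))$ for at least two nonzero values of $\omega$, which makes $\hat\delta$ proportional to $\delta$. As $\delta_1=\hat\delta_1=1$, we get $\hat\delta=\delta$. The tangent plane determines $\omega$, so $\hat\omega=\omega$. The vectors $\Lambda(\omega)$ and $\delta$ are independent, by strict concavity of $s\mapsto\log(1-s\omega)$. Eq. 6 now gives $\hat\kappa=\kappa$ and $\hat Y=Y$ on $C$.

Finally, $\Pr(C\mid Y=y)=\Pr(\nu_t>\max_u\delta_uy)$ is positive and is the same function in both models. Dividing the measure $\Pr(Y\in dy,\,C)$ by it gives the law of $Y$. ∎

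**Lemma A.2.** *Let $F\subset\mathbb R$ be a finitely generated field with transcendence basis $\tau$. There are a field $\Omega\supseteq F$ and an embedding $x\mapsto x'$ of $F$ into $\Omega$ such that $(\tau,\tau')$ is algebraically independent over $\mathbb Q$ and the following holds.*

*Let $\nu$ be a vector of independent Gamma or Beta variables with shapes in $F$. Suppose $\beta_i=a_i+b_i$ is transcendental for each Beta coordinate. Put*

$$v_i=a_i-a_i'\quad\text{(Gamma)},\qquad v_i=\frac{a_i-a_i'}{\beta_i-\beta_i'}\quad\text{(Beta)}.$$

*Let $\hat\nu$ and $\hat v$ be another such pair. If $R$ and $\hat R$ are polynomials over $F$ and $R(\nu)$ and $\hat R(\hat\nu)$ have the same moments, then $R(v)=\hat R(\hat v)$.*

*Proof.* For each prime $p$, choose a valuation ring $O_p$ of $F$ dominating the local ring $\mathbb Z[\tau]_{(p)}$. Its residue field $k_p$ contains $\mathbb F_p(\tau)$.

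Each $x\in F$ is a root of an irreducible polynomial $\chi=\sum_\gamma\tau^\gamma\chi_\gamma(X)$ in $\mathbb Z[\tau,X]$. When $p$ does not divide its leading coefficient in $X$, we have $x\in O_p$. Write $\bar x$ for the residue. If $x$ is transcendental, irreducibility makes the $\chi_\gamma$ coprime in $\mathbb Q[X]$. By Bézout's identity, they have no common root modulo any large $p$. Therefore $\bar x\notin\mathbb F_p$ for all large $p$.

Let $\Omega$ be a nonprincipal ultraproduct of the fields $k_p$. The maps

$$x\mapsto(\bar x^{\,p})_p\qquad\text{and}\qquad x\mapsto x'=(\bar x)_p$$

both embed $F$ in $\Omega$. Identify $F$ with its image under the first. For a nonzero integer polynomial $\Psi$, the polynomial $\Psi(\tau^p,\tau)$ is nonzero in $\mathbb F_p[\tau]$ once $p$ exceeds the degree and the absolute values of the coefficients of $\Psi$. So $(\tau,\tau')$ is algebraically independent in $\Omega$.

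Write $(x)_k=x(x+1)\cdots(x+k-1)$. The $k$-th moment of $\nu_i$ is $(a_i)_k$ or $(a_i)_k/(\beta_i)_k$. For large $p$, all these moments lie in $O_p$, because $\bar\beta_i\notin\mathbb F_p$. Expectation therefore maps $O_p[\nu]$ linearly into $O_p$. Modulo $p$,

$$\Big(\sum_\gamma R_\gamma\nu^\gamma\Big)^p\equiv\sum_\gamma R_\gamma^{\,p}\,\nu^{p\gamma},\qquad (x)_{pk}\equiv(x^p-x)^k.$$

So the sequence of residues of $\mathbb E[R(\nu)^p]$ is the element $R(v)$ of $\Omega$. The same holds for $\hat R$, and the two sequences coincide. ∎

Let $\mathbf n=(\sigma_1\nu_1,\dots,\sigma_m\nu_m)$, with independent Gamma or Beta variables $\nu_i$. For a real polynomial $P$, call $P(\mathbf n)$ *regular* if:

- $\partial_iP(0)\neq0$ for every $i$;
- the scales and shapes are algebraically independent over the field generated by the coefficients of $P$.

**Lemma A.3.** *Let $P(\mathbf n)$ be regular, with the same moments as a polynomial $Q(\hat{\mathbf n})$ in $\hat m$ such noise variables. Assume either that (A) $Q(\hat{\mathbf n})$ is regular, or that (B) all noise variables are Gamma and $\hat m\le m$.*

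*Then $\hat m=m$. After relabelling, there are invertible affine maps $L_i:\mathbb R\to\mathbb R$ such that $L_i(n_i)$ has the law of $\hat n_i$ and $P(y)=Q(L_1y_1,\dots,L_my_m)$.*

*Proof.* Let $\alpha$ and $\hat\alpha$ list the shapes, and let $K$ be the coefficient field of $P=\sum_\gamma P_\gamma y^\gamma$. Let $F$ be generated by all coefficients, scales and shapes on both sides. Products of vectors are coordinatewise. Lemma A.2 gives

$$\sum_\gamma P_\gamma\,\sigma^\gamma v^\gamma=Q(\hat\sigma\hat v). \tag{7}$$

In characteristic zero, a derivation may be prescribed freely on a transcendence basis, and it extends uniquely to algebraic extensions (Lang, 2002, Chapter VIII). We use two consequences. A derivation of $F$ or of $F'$ extends to the compositum $FF'$ by zero on the other field. An element killed by all derivations that kill a subfield is algebraic over that subfield.

*The shapes are algebraic over each other.* Let $\mathfrak d$ be a derivation of $F'$ that kills $\hat\alpha'$, extended by zero on $F$. It kills the right side of Eq. 7, so

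$$\sum_\gamma P_\gamma\,\sigma^\gamma\,\mathfrak d(v^\gamma)=0.$$

The coefficients of this polynomial in $\sigma$ lie in $K(\alpha)F'$, over which $\sigma$ is algebraically independent. The coefficient of $\sigma_i$ gives $\mathfrak dv_i=0$. For a Gamma coordinate, this says $\mathfrak da_i'=0$. For a Beta coordinate, it says

$$(\beta_i-\beta_i')\,\mathfrak da_i'=(a_i-a_i')\,\mathfrak d\beta_i'.$$

Since $a_i$ and $\beta_i$ are algebraically independent over $F'$, both derivatives vanish.

Thus $\alpha'$ is algebraic over $\mathbb Q(\hat\alpha')$, and so $\alpha$ is algebraic over $\mathbb Q(\hat\alpha)$. In case (A), the converse follows by symmetry. In case (B), counting transcendence degrees gives $\hat m=m$ and the converse. In both cases $\hat\alpha$ is algebraically independent over $\mathbb Q$. Hence $\hat\alpha'$, and therefore $\hat v$, is algebraically independent over $F$.

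*The noise vectors are polynomially related.* Choose derivations $D_i$ of $F$ that kill $K$ and $\alpha$, with $D_i\sigma_i=\sigma_i$ and $D_i\sigma_j=0$ for $j\ne i$. Extend them by zero on $F'$. They kill $\hat\alpha$, $v$ and $\hat v$, and so they preserve the ring $F[\hat v]$.

The sum in Eq. 7 lies in this ring. Its terms are joint eigenvectors of the $D_i$, with distinct eigenvalue vectors $\gamma$. Each term therefore lies in the ring. The linear terms give $v=\psi(\hat v)$ for a polynomial map $\psi$ over $F\subset\mathbb R$.

Apply $D_i$ to this identity. Algebraic independence of $\hat v$ shows that $D_i$ kills the coefficients of $\psi$. It also turns Eq. 7 into the polynomial identity

$$Q(\hat\sigma y)=P(\sigma\psi(y)). \tag{8}$$

By Eq. 8 and equality of moments, for every $k$,

$$\mathbb E\big[(P(\sigma\nu)-P(0))^k\big]=\mathbb E\big[(P(\sigma\psi(\hat\nu))-P(0))^k\big].$$

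Both sides are polynomials in $\sigma$ whose coefficients are killed by all $D_i$. By the same eigenvector argument, they agree coefficientwise. For $|\gamma|=k$, only the linear terms of $P$ contribute to $\sigma^\gamma$. As these are nonzero, $\mathbb E\nu^\gamma=\mathbb E\psi(\hat\nu)^\gamma$. The moment generating function of $\nu$ is finite near zero, so $\psi(\hat\nu)$ has the law of $\nu$.

*The map $\psi$ has a polynomial inverse.* In case (A), symmetry gives $\hat v=\psi^*(v)$ for a polynomial map $\psi^*$ over $F$. Both $v$ and $\hat v$ are algebraically independent over $F$, so $\psi^*=\psi^{-1}$ and $\hat m=m$.

In case (B), suppose $\deg\psi_i\ge2$. Then $|\psi_i|$ grows at least quadratically on an open cone inside the positive orthant, so $\mathbb E\exp(|\psi_i(\hat\nu)|/2)=\infty$. This contradicts $\mathbb E\exp(\nu_i/2)<\infty$. Hence $\psi$ is affine, and it is invertible because $\nu$ has a density.

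*The map $\psi$ acts coordinatewise.* A polynomial automorphism has constant Jacobian determinant. The joint densities $q$ of $\nu$ and $\hat q$ of $\hat\nu$ therefore satisfy

$$\mathrm d\log(q\circ\psi)=\mathrm d\log\hat q$$

on an open set. Both sides are rational one-forms, so they agree as such. The left side has a pole along $\psi_i=0$, since $a_i\ne1$. The right side has poles only along hyperplanes $y_j=0$ or $y_j=1$. A coordinate of an automorphism is irreducible, so $\psi_i$ is a constant multiple of some $y_j$ or $1-y_j$. Invertibility makes $i\mapsto j$ a permutation, and Eq. 8 finishes the proof. ∎

The last lemma allows several changes, for use in Theorem 4.1.

**Lemma A.4.** *Regard $n_1,\dots,n_\ell$ as indeterminates. Let $A$ be the upstream set of changes $h_e$, and let $z_i=g_i(\mathbf z_{\mathrm{pa}_i})+n_i$ for $i\in A$, with degree $d\ge2$ and generic coefficients. Let $\hat z_i=\hat g_i(\hat{\mathbf z}_{\widehat{\mathrm{pa}}_i})+n_i$, for $i\le\ell$, be any acyclic system of degree at most $d$.*

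*Suppose $h_e(\mathbf z_{S_e})=\hat h_e(\hat{\mathbf z}_{\hat S_e})$ in $\mathbb R[\mathbf n]$, with $\deg\hat h_e\le d$. For a coefficient change, suppose $\hat h_e$ is a multiple of a monomial with variable set $\hat S_e$. Then, for $i\in A$,*

$$z_i=\sum_kB_{ik}\hat z_k+c_i,\qquad B_{ii}=1.$$

*Moreover, $\mathrm{pa}_i\subseteq\widehat{\mathrm{pa}}_i$ and $S_e\subseteq\hat S_e$. If all these inclusions are equalities, Eq. 5 holds. For a coefficient change, $\hat S_e=S_e$ and $\hat z_i=z_i$ for $i\in S_e$.*

*Proof.* Each $z_i$ and $\hat z_i$ is monic and linear in $n_i$, and hence irreducible. For a coefficient change, unique factorization matches the $z_i$ with $i\in S_e$ to multiples of the $\hat z_k$ with $k\in\hat S_e$. In this case put $h_e^*=\sum_{i\in S_e}z_i^d$. For a mechanism change, put $h_e^*=h_e$. The polynomial

$$H=\sum_eh_e^*-\sum_{i\in A}n_i=\sum_eh_e^*+\sum_{i\in A}(g_i-z_i)$$

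has degree at most $d$ in $\mathbf z_A$. It also has degree at most $d$ in $\hat{\mathbf z}$, because $n_i=\hat z_i-\hat g_i$.

Number the nodes in a causal order of the estimated system, and put $A_j=A\cap\{1,\dots,j\}$. Define polynomials $H_j$ in $\mathbf z_{A_j}$, of degree at most $d$, starting from $H_\ell=H$. If $j\notin A$, set $H_{j-1}=H_j$. If $j\in A$, set

$$\zeta_j=\frac{\partial_{z_j}^{\,d-1}H_j}{\partial_{z_j}^{\,d}H_j}=z_j+\text{an affine function of }\mathbf z_{A_{j-1}}, \tag{9}$$

and obtain $H_{j-1}$ from $H_j$ by eliminating $z_j$ through $\zeta_j=0$. Genericity gives three facts.

1. The denominators in Eq. 9 are nonzero constants.
2. If $j\in A$ has a child in $A_{j-1}$, then $H_j$, expanded in $\mathbf n$, has degree greater than $d$ in $n_j$.
3. For each $i\in A$, the polynomials $1$ and $\partial_jg_i$, $j\in\mathrm{pa}_i$, are linearly independent. The same holds for $h_e$ in a mechanism change.

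Each fact asserts that certain rational functions of the coefficients, defined over $\mathbb Q$, are nonzero. It therefore suffices to check them at one point. Take $g_i=\sum_{k\in\mathrm{pa}_i}z_k^d$ and $h_e^*=\sum_{k\in S_e}z_k^d$. Every upstream node has a child in $G^+$, so at this point

$$H_j=\sum_{i\in A_j}(m_iz_i^d-z_i)+\text{constant},\qquad m_i\ge1.$$

Facts 1 and 3 are immediate. For fact 2, let $M\ge d$ be the largest degree in $n_j$ of a variable $z_i$ with $i\in A_j$. All $z_i$ have nonnegative coefficients in $\mathbf n$, so $H_j$ has degree $dM>d$ in $n_j$.

Put $\mathcal R_j=\mathbb R[n_1,\dots,n_j]=\mathbb R[\hat z_1,\dots,\hat z_j]$. We show by downward induction that $A_j$ is closed under taking true parents, and that $H_j$ has degree at most $d$ in $\hat z_1,\dots,\hat z_j$. This holds for $j=\ell$. If $j\notin A$, then $H_j\in\mathcal R_{j-1}$, and the step is immediate.

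Let $j\in A$. By the induction hypothesis, $H_j$ has degree at most $d$ in $n_j$. By fact 2, $A_{j-1}$ is closed under taking parents. So $\mathcal R_{j-1}$ contains the earlier variables of both systems, as well as $z_j-n_j$ and $\hat z_j-n_j$. Differentiation of $H_j$ in $z_j$, in $n_j$ and in $\hat z_j$ is therefore the same operation. Hence

$$\zeta_j=\hat z_j+\text{an affine function of }\hat z_1,\dots,\hat z_{j-1}. \tag{10}$$

Now $H_{j-1}$ is the constant term of $H_j$ in $\mathcal R_{j-1}[\zeta_j]$. By Eq. 10, it has degree at most $d$ in $\hat z_1,\dots,\hat z_{j-1}$. This completes the induction.

Solving Eqs. 9 and 10 in increasing order gives the affine relation, with $B_{ii}=1$. For a coefficient change, it forces the matching found above to be $z_i=\hat z_i$.

It remains to compare the graphs. Let $i\in A$ and $k\notin\widehat{\mathrm{pa}}_i$. Differentiating $\hat g_i=g_i+\hat z_i-z_i$ in $\hat z_k$ gives

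$$0=\sum_{j\in\mathrm{pa}_i}B_{jk}\,\partial_jg_i+\mathbb 1[k=i]-B_{ik}.$$

By fact 3, $B_{jk}=0$ for all $j\in\mathrm{pa}_i$, and $B_{ik}=0$ if $k\ne i$. Likewise, $B_{jk}=0$ for $j\in S_e$ and $k\notin\hat S_e$. Since $B_{jj}=1$, the inclusions follow. If they are equalities, then $B_{jk}\neq0$ with $k\ne j$ makes $k$ a parent of $j$ and of every child of $j$ in $G^+$. This is Eq. 5. ∎

We now prove Theorem 3.1 in three steps.

**Step I.** Write $Y=P(\mathbf n_A)$ and $\hat Y=Q(\hat{\mathbf n}_{\hat A})$. By Lemma A.1, these variables, or their squares, have the same law.

**Step II.** Up to the factor $\lambda(1)/\sigma_t$, the numbers $P(0)$ and $\partial_iP(0)$, $i\in A$, are integer polynomials in the coefficients. They are positive when all coefficients equal one, because each upstream node has a directed path to $S$. They are therefore nonzero in a generic model.

So $Y$ and $Y^2$ are regular, and likewise $\hat Y$ and $\hat Y^2$. By Lemma A.3(A), we can relabel so that $\hat A=A$, and realize each $\hat n_i$ as an affine function of $n_i$, with $Y=\pm\hat Y$ identically.

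**Step III.** Assume without loss of generality that $\hat d\le d$. Rescale each $\hat z_i$ and move constants into $\hat g_i$, so that $\hat n_i=n_i$. Lemma A.4 gives $G^+\subseteq\hat G^+$ and an invertible affine relation between $\mathbf z_A$ and $\hat{\mathbf z}_A$.

If $\hat d=d$, exchanging the models gives $G^+=\hat G^+$. If $\hat d<d$, the affine relation shows that $h$ and all upstream $g_i$ have degree below $d$. Then $h$ is a monomial and all upstream nodes are roots. Hence $A=S=\hat S$ and $\hat z_i=z_i$, so each upstream $\hat g_i$ is constant. Genericity of the estimated model again gives $G^+=\hat G^+$.

In both cases, Lemma A.4 yields Eq. 5. ∎

### A.3 The Proof of Theorem 3.2

Consider estimated upstream models as in the theorem, with $|\hat A|\le|A|$, for which $\hat Y$ and $Y$ have equal moments. For a Gaussian target, use their squares. Call such a model *correct* if, after relabelling:

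- $\hat A=A$, the upstream shapes agree, and $G^+\subseteq\hat G^+$;
- if $G^+=\hat G^+$, the relations defining equivalence hold as polynomial identities in $\hat\nu=\nu$.

Let $\mathcal B$ be the set of true parameters that admit an incorrect model. Steps II and III, with Lemma A.3(B) and without exchanging the models, show that $\mathcal B$ contains no generic point. Here we use that an affine map between two Gamma laws of unit scale must be the identity.

There are finitely many choices for the estimated upstream graph and monomial. For each choice, equality of moments is a family of polynomial equations over $\mathbb Q$, after clearing denominators. By the Hilbert basis theorem, finitely many of them imply the rest. So $\mathcal B$ is defined by a first-order formula over the reals with rational coefficients. By the Tarski–Seidenberg theorem (Bochnak et al., 1998), it is described by the signs of finitely many nonzero rational polynomials. Let $D_0$ be their product.

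A point of $\mathcal B$ with $D_0\ne0$ would be interior to $\mathcal B$. This is impossible, because generic points are dense. Take $D=D_0$ for a Gaussian target and $D=(a_t-1)D_0$ for a Gamma target. If $D\ne0$, Lemma A.1 gives equality of moments, and so every matching model with $|\hat A|\le|A|$ is correct. Statements (a)–(c) follow. ∎

### A.4 The Proofs of Proposition 3.3 and Corollaries 3.4 and 3.5

*Proposition 3.3.* Put $\tilde z_i=z_i$ for $i\in A$, and $\tilde z_i=z_i-g_i(\mathbf z_{\mathrm{pa}_i})$ otherwise. This triangular bijection does not depend on the environment. For $i\notin A$, the variable $\tilde z_i$ is $n_i$ plus the changing term at $i$, if there is one, and that term depends only on $\mathbf z_A$. So the laws of $\tilde{\mathbf z}$ do not involve the $g_i$ with $i\notin A$. The two models are therefore related by a bijection common to all environments, which can be composed with $\mathbf f$. ∎

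*Corollary 3.4.* For each group of environments, Theorem 3.1 gives an isomorphism between the upstream graphs of the corresponding sinks. It preserves each upstream noise law up to an affine map. A Gamma shape and an unordered pair of Beta shapes are affine invariants, and they differ between the nodes of a generic model. So the isomorphisms agree on overlaps and combine into a bijection of the non-sink nodes. The groups of environments match the sinks. Every edge of either DAG lies in the upstream graph of a sink, so the combined map is an isomorphism. ∎

*Corollary 3.5.* Apply Steps II and III of Appendix A.2 with $Y=z_j$ and $\hat Y=\hat z_k$. ∎

### A.5 The Proof of Theorem 4.1

**Step I.** We identify the noise by the argument of Khemakhem et al. (2020) and Sorrenson et al. (2020). Let $T=(T_1,T_2)$ be the sufficient statistic of the family. As in Lemma A.1, likelihood ratios agree in the two models. By (v), for each $i$ and almost surely in $u_0$,

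$$T_1(n_i)=\sum_jU_j(\hat n_j),\qquad T_2(n_i)=\sum_jV_j(\hat n_j),$$

where $U_j,V_j\in\operatorname{span}(1,T_1,T_2)$.

In each family, the range of $T$ is a closed subset of the plane, given by a smooth graph $T_2=\Phi(T_1)$ with $\Phi''\ne0$. So $\sum_jV_j=\Phi(\sum_jU_j)$ throughout the open support. Mixed derivatives give $U_j'U_k'=0$ for $j\ne k$. Hence $n_i=\phi(\hat n_j)$ for a single $j$, with $\phi$ nonconstant. Since $\mathbf n$ has a density, $i\mapsto j$ is a permutation.

The function $\phi$ is affine in every family.

- *Gaussian.* Both $\phi$ and $\phi^2$ are polynomials of degree at most two.
- *Gamma.* The function $\phi(y)=cy^ae^{by}$ lies in $\operatorname{span}(1,y,\log y)$, so $\phi(y)=cy$. Taking reciprocals handles the inverse Gamma family.
- *Inverse Gaussian.* Both $\phi$ and $1/\phi$ lie in $\operatorname{span}(1,y,1/y)$, so $\phi(y)=cy^{\pm1}$. Taking a reciprocal changes the density factor $y^{-3/2}$ to $y^{-1/2}$, which leaves the family.
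- *Beta.* Both $\phi$ and $1-\phi$ have the form $cy^a(1-y)^b$, and $\phi$ has dense range in $(0,1)$. After possibly replacing $y$ by $1-y$, the limits at the endpoints give $\phi=y^a$ and $1-\phi=(1-y)^b$. Hence $a=b=1$.

Normalize the estimated model so that $\hat{\mathbf n}=\mathbf n$.

**Step II.** Fix an environment from (vi). Write the two changing terms as nonconstant polynomials $\Delta$ and $\hat\Delta$ in $\mathbf n$. They do not involve $n_t$ and $n_{\hat t}$, respectively. If $q_i$ is the density of $n_i$ in $u_0$, equality of likelihood ratios reads

$$\frac{q_t(n_t-\Delta)}{q_t(n_t)}=\frac{q_{\hat t}(n_{\hat t}-\hat\Delta)}{q_{\hat t}(n_{\hat t})}. \tag{11}$$

For Gaussian noise, reweight the law of $\mathbf n$ by this ratio. By the left side, $n_t$ is the unique coordinate whose variance changes. By the right side, that coordinate is $n_{\hat t}$. So $\hat t=t$, and the conditional mean of $n_t$ given the other coordinates yields $\Delta=\hat\Delta$.

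For the other families, each $q_i'/q_i$ is rational, and its finite set $Z_i$ of poles is nonempty by genericity. By (vi), both sides of Eq. 11 are positive on some open set. Their logarithmic differentials therefore agree as rational one-forms. The poles on the left are exactly the hypersurfaces $n_t=c$ and $n_t=\Delta+c$, for $c\in Z_t$. Only those of the first kind are defined by a single coordinate. Comparing with the right side gives $\hat t=t$, and then $\Delta+Z_t=\hat\Delta+Z_t$. Thus $\Delta=\hat\Delta$.

**Step III.** After rescaling each $\hat h_e$, the hypotheses of Lemma A.4 hold. The lemma gives (a), the inclusions in (b), and (c). ∎

### A.6 Further discussion on the noise distribution

The phenomenon is not confined to the Gamma and Beta families. Let $\rho$ be a law with a density, whose moments $\mu_1,\mu_2,\dots$ are finite and algebraically independent over $\mathbb Q$. The independence holds almost surely for any random law whose first $k$ moments have a joint density for every $k$.

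**Proposition A.5.** *Theorem 3.1 remains true if (iii) is replaced by the assumption that all upstream $\nu_i$, in both models, have law $\rho$.*

*Proof.* Only Lemma A.3 needs to be replaced. Absorb the scales into $P$ and $Q$, each of which depends on all of its variables. Assume $\hat m\le m$, and regard $Q$ as a polynomial in $m$ variables. We show that equality of moments forces $P=Q^\pi$ for a permutation $\pi$ of the variables.

Let $F$ be the field generated by the coefficients of $P$ and $Q$. The transcendence degree of $F(\mu_1,\dots,\mu_j)$ over $\mathbb Q(\mu_1,\dots,\mu_j)$ is finite and nonincreasing in $j$, so it is constant from some index $J$ onward. Then $(\mu_j)_{j>J}$ is algebraically independent over $F(\mu_1,\dots,\mu_J)$.

In the identity $\mathbb E P(\nu)^k=\mathbb E Q(\nu)^k$, compare the terms of degree $m$ in these moments. We find that $\sum_\pi(P^\pi)^k$ and $\sum_\pi(Q^\pi)^k$ agree on every monomial whose exponents all exceed $J$. The operator $\mathcal D=\prod_i\partial_i^{J+1}$ kills all other monomials, so

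$$\sum_\pi\mathcal D\big[(P^\pi)^k\big]=\sum_\pi\mathcal D\big[(Q^\pi)^k\big]\qquad\text{for all }k.$$

For $R\neq0$, we have $\mathcal D[R^k]=c_R(k)R^k$, where $c_R$ is a polynomial in $k$ over $\mathbb R(y)$. Its coefficient of $k^{m(J+1)}$ is $\prod_i(\partial_iR/R)^{J+1}$, so $c_P\ne0$. Over a field of characteristic zero, the sequences $k\mapsto k^jR^k$, for $j\ge0$ and distinct nonzero $R$, are linearly independent. The base $P$ occurs on the left with a positive multiple of $c_P$, so it also occurs on the right. Hence $P=Q^\pi$ for some $\pi$, and $\hat m=m$. ∎
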